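\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\KL}{D_{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Error Bound for\\ Closed-Form Predictives in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the logits of a classifier are Gaussian, its predictive is the expectation of a ratio. Mucs\'anyi, Da Costa and Hennig replace it by a ratio of expectations. For the sigmoid activation, they bound the resulting Kullback--Leibler error by a constant independent of the number of classes, plus a term of the order of the variance of the normaliser. Their proof uses two Taylor expansions, H\"older's inequality and negative moments of all orders. We give a proof of a few lines, in which the classical covariance formula for the bias of a ratio is inserted into the $\chi^2$ bound on the divergence. The result is non-asymptotic and has explicit constants. It also covers the normCDF activation, which the original argument does not, and it improves the exponent $2-\epsilon$ in the authors' second rate to $2$. Both exponents are optimal.
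\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a classifier with $C$ classes which, at a given input, returns Gaussian logits $\bm Y\sim\mathcal N(\bm\mu,\bm\Sigma)$. The covariance $\bm\Sigma$ is any positive semidefinite matrix, with diagonal entries $\sigma_c^2$. An activation $\varphi\colon\R\to(0,\infty)$ followed by normalisation turns the logits into a random probability vector $\bm P$, whose mean $\bm p$ is the \emph{predictive}:
\begin{equation}\label{eq:model}
    Q_c:=\varphi(Y_c),\qquad S:=\sum_{c=1}^C Q_c,\qquad P_c:=\frac{Q_c}{S},\qquad p_c:=\E[P_c].
\end{equation}
Computing $\bm p$ requires a $C$-dimensional integral. Mucs\'anyi, Da Costa and Hennig \cite{mdh} propose to compute only the one-dimensional integrals $q_c:=\E[Q_c]$, or closed-form approximations $\hat q_c$ of them, and to normalise afterwards. With $m:=\E[S]=\sum_c q_c$, this gives
\begin{equation}\label{eq:approx}
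    \tilde p_c:=\frac{q_c}{m}\qquad\text{and}\qquad \hat p_c:=\frac{\hat q_c}{\sum_{c'=1}^C\hat q_{c'}}.
\end{equation}
The error is measured by $\KL(\bm p,\hat{\bm p})=\sum_c p_c\log(p_c/\hat p_c)$, in terms of the variances
\begin{equation}\label{eq:variances}
    V:=\Var(S),\qquad v:=\max_{1\le c\le C}\Var(Q_c).
\end{equation}

The main theorem of that paper \cite[Theorem 3.1]{mdh} concerns the sigmoid, with all pairs $(\mu_c,\sigma_c^2)$ in a compact set $\mathcal K$. It states that
\begin{equation}\label{eq:original}
    \KL(\bm p,\hat{\bm p})\le M(\mathcal K)+O(V)\qquad\text{as }V\to0.
\end{equation}
The constant $M(\mathcal K)$ does not depend on $C$, is finite if $\sup_{\mathcal K}(q-\hat q)/q<1$, and vanishes if $\hat q=q$ on $\mathcal K$. An extended version \cite[Theorem C.2]{mdh} gives a formula for the constant and a second rate for the remainder, $O(v^{2-\epsilon})$ for every $\epsilon>0$, with $C$ fixed.

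\medskip
\noindent\textbf{Summary of Contributions:}
\begin{enumerate}[(i)]
    \item A short proof of \eqref{eq:original}, with an explicit remainder valid for all $V$ (Theorem~\ref{thm:main}).
    \item The second rate without the loss of $\epsilon$, from one further inequality (Theorem~\ref{thm:full}).
    \item The same bounds for the normCDF and exponential activations, by the same proof.
    \item An example showing that neither exponent can be raised (Proposition~\ref{prop:sharp}).
\end{enumerate}
The proof of \eqref{eq:original}, written out in Appendix~\ref{app:proof}, has three steps:
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{enumerate}[(i)]
    \item Replace $\hat{\bm p}$ by $\tilde{\bm p}$, at the cost $M(\mathcal K)$.
    \item Bound $\KL(\bm p,\tilde{\bm p})$ by $\sum_c(p_c-\tilde p_c)^2/\tilde p_c$.
    \item Substitute $\tilde p_c-p_c=\Cov(S,P_c)/m$ and apply the Cauchy--Schwarz inequality.
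\end{enumerate}
\end{minipage}}
\end{center}

\section{Related Work}

The only earlier proof of \eqref{eq:original} that we know is the original one \cite[Lemma C.1 and Theorem C.2]{mdh}. It expands the ratio $Q_c/S$ to second order in both variables and estimates the Lagrange remainder by a three-factor H\"older inequality. That step needs uniform bounds on $\E[S^{-k}]$ for all $k>0$. A second Taylor expansion, together with lower bounds on $p_c$ and $\tilde p_c$, then converts the estimate into one on the divergence. We keep the authors' idea of splitting the error at $\tilde{\bm p}$, and our step (i) is a condensed form of their treatment of $M(\mathcal K)$. Steps (ii) and (iii) replace the rest.

In survey sampling, the exact covariance formula for the bias of a ratio, and its combination with Cauchy--Schwarz, are due to Hartley and Ross \cite{hr}; see also \cite[Chapter 6]{cochran}. In self-normalised importance sampling, it is standard to avoid negative moments by using the boundedness of the normalised quantity, as in Agapiou et al.\ \cite[Theorem 2.1]{agapiou}. The decomposition behind our second rate comes from that literature. The inequality in step (ii) is the usual comparison with the $\chi^2$ divergence \cite{gibbs}. None of these tools is new, and each is derived below where it is used. Our contribution is to observe that together they prove the theorem of \cite{mdh}.

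The approximation of the one-dimensional integrals is a separate problem. The probit approximation goes back to \cite{sl,mackay}, and Li \cite{li} has recently given closed-form approximations with certified error. The choice of scheme affects only $M(\mathcal K)$.

\section{Error Bounds for Closed-Form Predictives}

\subsection{Motivation from Ratio Estimation}

If $S$ is constant, then $\bm p=\tilde{\bm p}$. To quantify the departure from this case, one could expand $1/S$ around $1/m$, but the remainder is then singular at $S=0$. It is easier to clear the denominator. Taking expectations in $Q_c=SP_c$ gives the Hartley--Ross formula
\begin{equation}\label{eq:hr}
    \Cov(S,P_c)=\E[SP_c]-\E[S]\,\E[P_c]=q_c-mp_c=m(\tilde p_c-p_c).
\end{equation}
This is exact, and the random denominator now occurs only inside $P_c$, which lies in $[0,1]$ however small $S$ is.

\subsection{The General Setting}\label{sec:setting}

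Write $q(\mu,\sigma^2):=\E[\varphi(\mu+\sigma Z)]$ with $Z\sim\mathcal N(0,1)$, so that $q_c=q(\mu_c,\sigma_c^2)$. Likewise $\hat q_c=\hat q(\mu_c,\sigma_c^2)$. The activations considered in \cite{mdh} are the sigmoid $\rho(y)=1/(1+e^{-y})$, the standard Normal distribution function $\Phi$ (normCDF) and $\exp$. For these, $\hat q(\mu,\sigma^2)$ is respectively
\begin{equation}\label{eq:schemes}
    \rho\left(\frac{\mu}{\sqrt{1+\pi\sigma^2/8}}\right),\qquad
    \Phi\left(\frac{\mu}{\sqrt{1+\sigma^2}}\right),\qquad
    \exp\left(\mu+\frac{\sigma^2}{2}\right).
\end{equation}
The first is the probit approximation, and the other two are the classical exact values of $q$.

In all three cases the $Q_c$ are square-integrable, and $q$ and $\hat q$ are positive and continuous (for $q$, by dominated convergence). Hence, on a non-empty compact set $\mathcal K\subset\R\times[0,\infty)$, the numbers
\begin{equation}\label{eq:constants}
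    u:=\inf_{\mathcal K}q,\qquad a:=\inf_{\mathcal K}\frac{\hat q}{q},\qquad b:=\sup_{\mathcal K}\frac{\hat q}{q}
\end{equation}
are positive and finite. The proof uses nothing else about the activation or the Gaussian law.

\subsection{Analysis of the Approximation Error}

\begin{theorem}\label{thm:main}
    Fix $\varphi\in\{\rho,\Phi,\exp\}$ and a non-empty compact set $\mathcal K\subset\R\times[0,\infty)$. There is a constant $M(\mathcal K)\in[0,\infty)$, equal to $0$ if $\hat q=q$ on $\mathcal K$, such that
    \begin{equation}\label{eq:main}
        \KL(\bm p,\hat{\bm p})\le M(\mathcal K)+\frac{1}{Cu^2}\Var\left(\sum_{c=1}^C Q_c\right)
    \end{equation}
    for every $C$ and all Gaussian logits with $(\mu_c,\sigma_c^2)\in\mathcal K$ for each $c$.
\end{theorem}

Appendix~\ref{app:proof} contains the proof, with $M(\mathcal K)=\log(b/a)$, and shows that the last term can be replaced by $4Cv^2/u^4$. The remaining appendices are not needed for it. They show that the rates are optimal (Appendix~\ref{app:sharp}) and recover the particular constant displayed in \cite{mdh} (Appendix~\ref{app:constant}).

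For $\varphi=\rho$, Theorem~\ref{thm:main} contains \eqref{eq:original}. It also shows that $M(\mathcal K)$ is always finite, and that the coefficient of $V$ is bounded uniformly in $C$. For $\varphi=\Phi$ it holds with $M(\mathcal K)=0$. A footnote in \cite[Appendix C.2]{mdh} points out that the original strategy breaks down for this activation, since negative moments of $S$ may be infinite.

\section{Conclusion and Limitations}

The error made by normalising after taking expectations is a covariance. Both rates of \cite{mdh} follow from this fact and second-moment estimates alone.

Like the original, our bound is a worst case over $\mathcal K$, and it becomes weak when some class has a very small mean activation. For general correlations the constant in the second rate grows with $C$, as it does in the proof of \cite{mdh}. We have not analysed the Dirichlet approximations proposed in that paper.

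\begin{thebibliography}{99}

\bibitem{mdh}
B.~Mucs\'anyi, N.~Da Costa and P.~Hennig.
Rethinking approximate Gaussian inference in classification.
\emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2502.03366.

\bibitem{hr}
H.~O.~Hartley and A.~Ross.
Unbiased ratio estimators.
\emph{Nature}, 174:270--271, 1954.

\bibitem{cochran}
W.~G.~Cochran.
\emph{Sampling Techniques}. Third edition, Wiley, 1977.

\bibitem{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart.
Importance sampling: intrinsic dimension and computational cost.
\emph{Statistical Science}, 32(3):405--431, 2017. arXiv:1511.06196.

\bibitem{gibbs}
A.~L.~Gibbs and F.~E.~Su.
On choosing and bounding probability metrics.
\emph{International Statistical Review}, 70(3):419--435, 2002.

\bibitem{sl}
D.~J.~Spiegelhalter and S.~L.~Lauritzen.
Sequential updating of conditional probabilities on directed graphical structures.
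\emph{Networks}, 20(5):579--605, 1990.

\bibitem{mackay}
D.~J.~C.~MacKay.
The evidence framework applied to classification networks.
\emph{Neural Computation}, 4(5):720--736, 1992.

\bibitem{li}
R.~Li.
Certified minimax normal-scale mixtures for the logistic-normal integral.
arXiv:2611.32270, 2026.

\bibitem{sussmann}
H.~J.~Sussmann.
Uniqueness of the weights for minimal feedforward nets with a given input-output map.
\emph{Neural Networks}, 5(4):589--593, 1992.

\bibitem{asm}
F.~Albertini, E.~D.~Sontag and V.~Maillot.
Uniqueness of weights for neural networks.
In R.~Mammone, editor, \emph{Artificial Neural Networks for Speech and Vision}, pages 115--125. Chapman and Hall, 1993.

\end{thebibliography}

\appendix

\section{Theoretical Analyses}

\subsection{Proof of the Error Bound (Theorem~\ref{thm:main})}\label{app:proof}

We use the notation \eqref{eq:model}--\eqref{eq:variances}, and first treat exact one-dimensional integrals.

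\begin{lemma}\label{lem:main}
    Let $Q_1,\dots,Q_C$ be positive square-integrable random variables, with any joint law, such that $q_c\ge u>0$ for all $c$. Then
    \[
        \KL(\bm p,\tilde{\bm p})\le\frac{V}{Cu^2}\sum_{c=1}^C\Var(P_c).
    \]
\end{lemma}

\begin{proof}
    Use in turn $\log x\le x-1$, the equality $\sum_c(p_c-\tilde p_c)=0$, and \eqref{eq:hr}:
    \[
        \KL(\bm p,\tilde{\bm p})
        \le\sum_{c=1}^C p_c\,\frac{p_c-\tilde p_c}{\tilde p_c}
        =\sum_{c=1}^C\frac{(p_c-\tilde p_c)^2}{\tilde p_c}
        =\sum_{c=1}^C\frac{\Cov(S,P_c)^2}{m\,q_c}.
    \]
    Each numerator is at most $V\Var(P_c)$ by Cauchy--Schwarz, and each denominator is at least $Cu^2$.
\end{proof}

The next statement is Theorem~\ref{thm:main} with its constant made explicit and the second rate added.

\begin{theorem}\label{thm:full}
    In the setting of Theorem~\ref{thm:main}, with $u,a,b$ as in \eqref{eq:constants},
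    \begin{align}
        \KL(\bm p,\hat{\bm p})&\le\log\frac ba+\frac{V}{Cu^2},\label{eq:first}\\
        \KL(\bm p,\hat{\bm p})&\le\log\frac ba+\frac{4vV}{Cu^4}\le\log\frac ba+\frac{4Cv^2}{u^4}.\label{eq:second}
    \end{align}
\end{theorem}

\begin{proof}
    Since $\hat p_c\ge aq_c/(bm)=(a/b)\,\tilde p_c$, we have $\KL(\bm p,\hat{\bm p})\le\log(b/a)+\KL(\bm p,\tilde{\bm p})$. Since $\sum_cP_c^2\le1$, we have $\sum_c\Var(P_c)\le1$. Lemma~\ref{lem:main} now gives \eqref{eq:first}. This proves Theorem~\ref{thm:main}, because $a=b=1$ when $\hat q=q$ on $\mathcal K$.

    For \eqref{eq:second}, note that $V=\sum_{c,c'}\Cov(Q_c,Q_{c'})\le C^2v$. Apply $\Var(A-B)\le2\Var(A)+2\E[B^2]$ to $mP_c=Q_c-(S-m)P_c$ and sum over $c$, using $\sum_cP_c^2\le1$ again:
    \begin{equation}\label{eq:varP}
        m^2\sum_{c=1}^C\Var(P_c)\le2Cv+2V\le4C^2v.
    \end{equation}
    As $m\ge Cu$, we get $\sum_c\Var(P_c)\le4v/u^2$, and Lemma~\ref{lem:main} gives \eqref{eq:second}.
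\end{proof}

The proof applies unchanged to any other scheme $\hat q$ with $0<a\le b<\infty$. If $\bm\Sigma$ is diagonal, then $V\le Cv$. Using this in both \eqref{eq:varP} and Lemma~\ref{lem:main} reduces the remainder to $4v^2/(Cu^4)$.

\subsection{Optimality of the Rates}\label{app:sharp}

\begin{proposition}\label{prop:sharp}
    Let $\varphi\in\{\rho,\Phi\}$, $C=2$ and $\mathcal K=\{0\}\times[0,1]$. Then $M(\mathcal K)=0$, and there is $\gamma>0$ such that the logits $\bm Y=(sZ,-tZ)$, with $Z\sim\mathcal N(0,1)$, satisfy
    \[
        \KL(\bm p,\hat{\bm p})\ge2\gamma^2\,vV\qquad\text{for all }0\le t<s\le1.
    \]
\end{proposition}

\begin{proof}
    Both activations are increasing and $1$-Lipschitz, satisfy $\varphi(-y)=1-\varphi(y)$, and have $\varphi'\ge\kappa$ on $[-1,1]$ for some $\kappa>0$. By symmetry $q=\hat q=1/2$ on $\mathcal K$, so $M(\mathcal K)=0$, $m=1$ and $\hat{\bm p}=\tilde{\bm p}=(1/2,1/2)$. The variables
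    \[
        S-1=\varphi(sZ)-\varphi(tZ),\qquad Q_1-Q_2=\varphi(sZ)-\varphi(-tZ)
    \]
    both have the sign of $Z$. Using \eqref{eq:hr} and $S\le2$, and keeping only the event $|Z|\le1$, we find
    \[
        \frac12-p_1=\E\left[(S-1)\left(P_1-\frac12\right)\right]
        =\E\left[\frac{(S-1)(Q_1-Q_2)}{2S}\right]\ge\gamma(s-t)(s+t),
    \]
    where $\gamma:=\frac{\kappa^2}{4}\E[Z^2\mathbf 1_{|Z|\le1}]$. The Lipschitz property gives $V\le(s-t)^2$ and $v\le s^2$. The claim follows from Pinsker's inequality \cite{gibbs}, which for two classes reads $\KL(\bm p,\hat{\bm p})\ge2(p_1-\hat p_1)^2$.
\end{proof}

For $s=1$ and $t\uparrow1$ we have $0<V\to0$ while $v\ge\Var(\varphi(Z))>0$, so the remainder $O(V)$ cannot be replaced by $o(V)$. For $t=0$ and $s\downarrow0$ we have $0<V=v\to0$, so $O(v^2)$ cannot be replaced by $o(v^2)$.

\section{Comparison with the Original Constant}\label{app:constant}

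Let $\varphi=\rho$. The constant displayed in \cite[Theorem C.2]{mdh} is
\[
    M_0:=\log\frac{1+\delta/u}{1-\Delta},\qquad
    \delta:=\sup_{\mathcal K}(\hat q-q),\qquad
    \Delta:=\sup_{\mathcal K}\frac{q-\hat q}{q},
\]
under the hypothesis $\Delta<1$ (misprinted as $\Delta>1$ in that statement). Since $1-\Delta=a>0$, this hypothesis always holds. If $\delta\ge0$, then $\hat q/q\le1+\delta/q\le1+\delta/u$ on $\mathcal K$. Hence
\[
    \log(b/a)\le M_0,
\]
and Theorem~\ref{thm:full} gives both rates with the constant $M_0$.

The derivation of $M_0$ in \cite{mdh} tacitly takes $\delta\ge0$. For completeness, we check that nothing is lost by this, since otherwise neither of the limits $V\to0$ and $v\to0$ can occur. The reason is the known linear independence of sigmoids \cite{sussmann}, which we verify by the usual comparison of poles \cite{asm}.

\begin{proposition}
    If $\delta<0$, then for each $C$ there is $V_0>0$ such that $V\ge V_0$, and hence $v\ge V_0/C^2$, whenever all $(\mu_c,\sigma_c^2)$ lie in $\mathcal K$.
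\end{proposition}

\begin{proof}
    Write $Y_c=\mu_c+\bm w_c\cdot\bm Z$ with $\bm Z$ standard Normal in $\R^C$. The parameters with $(\mu_c,\|\bm w_c\|^2)\in\mathcal K$ for all $c$ form a compact set on which $V$ is continuous, so it suffices to exclude $V=0$. The error $\hat q-q$ vanishes at $\sigma=0$ and is odd in $\mu$. As it is negative on $\mathcal K$, no $\bm w_c$ is zero, and no two classes satisfy $(\mu_d,\bm w_d)=-(\mu_c,\bm w_c)$.

    Choose $\bm e$ orthogonal to none of the non-zero vectors $\bm w_c+\bm w_d$, allowing $c=d$, and put $k_d:=\bm w_d\cdot\bm e\ne0$. If $V=0$, then $S$ is a constant function of $\bm Z$ by continuity. So $F(z):=\sum_d\rho(\mu_d+k_dz)$ is constant on $\R$, and therefore constant as a meromorphic function. The poles of $\rho$ are the odd multiples of $i\pi$, each with residue $1$. Take $c$ with $|k_c|$ maximal and put $z_0:=(i\pi-\mu_c)/k_c$. The $d$-th term of $F$ has a pole at $z_0$ exactly when $r:=k_d/k_c$ is an odd integer and $\mu_d=r\mu_c$. Maximality forces $r=\pm1$, and $r=-1$ would give $(\mu_d,\bm w_d)=-(\mu_c,\bm w_c)$. Thus all these terms, among them $d=c$, have the same residue $1/k_c$. So $F$ has a pole at $z_0$, a contradiction.
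\end{proof}

In this degenerate case the constant $\log(b/a)-M_0$ is itself $O(V)$ and $O(v^2)$. Theorem~\ref{thm:full} therefore implies \cite[Theorem C.2]{mdh} for either sign of $\delta$.

\end{document}
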